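\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Submodular Pruning Beyond One Budget:\\ Tight Bounds for Group Budgets and Matroid Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Containment pruning replaces a large ground set by a small core in which good solutions survive.
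For a monotone submodular objective and one cardinality budget, a core of $k$ elements retains a $1-1/e$ fraction of the optimum at every budget up to $k$.
Kuhnle (2026) proved this factor tight and asked for tight bounds under richer constraints.
We give such bounds in two settings, and in both the constant factor is lost.
First, let each of $m$ groups have its own budget, with total at most $k$.
For $m\ge k^3$ and $2\le t\le k$, the best containment factor of a core with $m^t$ elements is $\Theta(\sqrt{t/k})$.
A deterministic algorithm attains it even for non-monotone objectives, and for some monotone objectives no better core exists.
In terms of $m$, the threshold for monotone objectives with polynomial cores and polynomially many queries is $\tilde\Theta(m^{-1/3})$.
Second, for a single known intersection of $d$ matroids, polynomial-time pruning to $\mathrm{poly}(k)$ elements has containment factor $\Theta(1/d)$ unless $\mathrm{NP}=\mathrm{RP}$.
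The hardness holds for explicit coverage functions and $d$-dimensional matchings.
There, pruning gains at most a constant factor over greedy, although additive objectives can be pruned without loss.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Reusable cores.}
A large collection of documents, sensors or candidate seeds is often optimized over many times, with budgets that are not known in advance.
It then pays to discard most of the collection once and answer later requests from what is left.
Nath and Kuhnle~\cite{NK25} formalized this task for submodular objectives: the retained set must \emph{contain} a good solution for every budget in a range.
Kuhnle~\cite{Kuhnle26} showed that, for monotone objectives and a cardinality budget, the best factor attainable with polynomially many queries is $1-1/e$.
For non-monotone objectives he obtained $1/2-\varepsilon$, which is more than any efficient optimizer can guarantee.

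\paragraph{Why one budget is rarely enough.}
Requests often come with quotas per source, language, region or demographic group, and may exclude some groups altogether.
Each such request is a partition matroid, under which monotone maximization still has ratio $1-1/e$~\cite{CCPV11}.
For an additive objective, the $k$ best elements of each group serve all requests exactly.
One would hope for an approximate version of this for submodular objectives.

\begin{problem}[Group-Budget Pruning]
\label{prob:group}
Let $N=N_1\sqcup\dots\sqcup N_m$, let $f\colon 2^N\to\mathbb R_{\ge0}$ be submodular, and let $k,p\in\mathbb N$.
For $b\in\mathbb Z_{\ge0}^m$, call $S$ \emph{$b$-feasible} if $|S\cap N_i|\le b_i$ for all $i$.
Let $\OPT_b(P)$ be the largest value of a $b$-feasible subset of $P$.
Find $P\subseteq N$ with $|P|\le p$ such that
\[
 \OPT_b(P)\ \ge\ \alpha\cdot\OPT_b(N)\qquad\text{whenever } |b|:=\textstyle\sum_i b_i\le k .
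\]
The largest such $\alpha\le 1$ is the \emph{containment factor} $\alpha(P)$.
\end{problem}

\noindent The case $m=1$ is the budget-range problem of~\cite{Kuhnle26}.

\paragraph{The gap.}
The conclusion of~\cite{Kuhnle26} asks for tight results under more sophisticated constraints in the monotone setting.
Two issues arise.
One is existence: there are exponentially many budget vectors, so a core can no longer store a solution for each.
The other is computation: under a single constraint for which optimization is very hard, pruning might be much easier.
Intersections of $d$ matroids are the natural test.
Their polynomial-time ratio is $\Theta(1/d)$~\cite{FNW78,LST25}, but $1-1/e-\varepsilon$ is attainable in fixed-parameter time~\cite{Inamdar26}.
Moreover, for fixed $d$, additive objectives on $d$-dimensional matchings have lossless cores of size $O(k^d)$.
We resolve both issues up to constant factors.

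\subsection{Contributions}

\begin{itemize}
\item \textbf{The trade-off between size and containment.}
For $m\ge k^3$ and $2\le t\le k$, cores of size $m^t$ have optimal containment factor $\Theta(\sqrt{t/k})$ (Theorem~\ref{thm:tradeoff}).
The impossibility holds for every subset of the ground set, however it is computed.
Constant containment requires $2^{\Omega(m)}$ elements (Corollary~\ref{cor:exp}).
Even for coverage functions, polynomial cores lose a polynomial factor (Theorem~\ref{thm:coverage}).

\item \textbf{The cost of $m$ budgets.}
For monotone objectives and unrestricted $k$, algorithms with polynomial output size and polynomially many queries have containment threshold $m^{-1/3}$, up to logarithmic factors (Theorem~\ref{thm:query}).

\item \textbf{Pruning is as hard as optimization for matroid intersections.}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm prunes to $\mathrm{poly}(k)$ elements with containment better than $O(1/d)$ (Theorem~\ref{thm:matching}).
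The objective is an explicit coverage function, and the constraint is one explicit $d$-dimensional matching constraint.
Greedy matches the bound with $k$ elements.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{4.2cm}>{\raggedright\arraybackslash}p{3.7cm}@{}}
\toprule
Question & Setting & Prior & This paper\\
\midrule
Does a small core exist? & Group budgets & $\Theta(1/\sqrt k)$ in a model with one element per group~\cite{Fujii25} & $\Theta(\sqrt{t/k})$ at size $m^t$\\
What if $f$ is coverage? & Group budgets & Lower bound for composable core-sets~\cite{IMMM14} & At most $m^{-\Omega(1/\log 2t)}$ for every core of size $m^t$\\
What do $m$ budgets cost? & Monotone, polynomial queries & $1-1/e$ at $m=1$~\cite{Kuhnle26} & $\tilde\Theta(m^{-1/3})$\\
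Is pruning easier than optimization? & Monotone, $d$ matroids & Between $\Omega(1/d)$ and $1-1/e$ & $\Theta(1/d)$ unless $\mathrm{NP}=\mathrm{RP}$\\
\bottomrule
\end{tabular}
\caption{Containment factors beyond one cardinality budget. The impossibility results in the first two rows make no computational assumption.}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} states the standard tools.
Section~\ref{sec:group} treats group budgets, Section~\ref{sec:matching} treats matroid intersections, and Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app:related} discusses earlier work and the ideas taken from it.
The remaining appendices contain the full proofs.

\section{Preliminaries}
\label{sec:prelim}

We write $n=|N|$ and $f(A\mid S)=f(A\cup S)-f(S)$.
Groups may be empty.
A non-negative submodular function is subadditive, and $f(\bigcup_jA_j\mid S)\le\sum_jf(A_j\mid S)$ for pairwise disjoint sets $A_j$.
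A \emph{coverage function} assigns a subset of a finite universe to each element, and $f(S)$ is the size of the union.

For a budget vector $u$ and sets $S,X\subseteq N$, the procedure $\Greedy(u,S,X)$ starts from $E=\emptyset$.
Among the $e\in X\setminus(S\cup E)$ for which $E\cup\{e\}$ is $u$-feasible, it repeatedly adds one maximizing $f(e\mid S\cup E)$.
It returns $E$ once no such element has positive gain.

\subsection{Known results}

\begin{fact}[Greedy domination, cf.~\cite{FNW78}]
\label{fact:greedy}
Let $E=\Greedy(u,S,X)$. If $O\subseteq X$ is $u$-feasible and $Z\supseteq S\cup E$, then $f(O\mid Z)\le f(E\mid S)$.
\end{fact}

\begin{proof}
We have $f(O\mid Z)\le\sum_{o\in O\setminus Z}f(o\mid S\cup E)$.
In a group whose budget $E$ does not exhaust, the terms are non-positive.
In an exhausted group $i$ there are at most $u_i$ terms, and each is at most the gain of each of the $u_i$ greedy picks from that group.
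All greedy gains are positive.
\end{proof}

\begin{fact}[{\cite[Lemma 2.2]{BFNS14}}]
\label{fact:bfns}
If $f$ is non-negative and submodular, and a random set $S$ contains each element with probability at most $\rho$, then $\E f(Q\cup S)\ge(1-\rho)f(Q)$ for every fixed $Q$.
\end{fact}

\begin{fact}[Chernoff--Hoeffding]
\label{fact:tail}
(i) If $Y$ is a sum of independent $[0,1]$-valued variables and $\E Y\le\mu\le a$, then $\Pr[Y\ge a]\le(e\mu/a)^a$.
(ii) A uniform string in $\{0,1\}^r$ is at Hamming distance less than $r/3$ from a fixed string with probability at most $e^{-r/18}$.
\end{fact}

\section{Pruning for Group Budgets}
\label{sec:group}

\paragraph{Does a small core exist?}
With one budget, the union of $k$ optimal solutions is a perfect core, so the only difficulty is to find it.
With many budgets, good small cores need not exist.

\begin{theorem}[Size versus Containment]
\label{thm:tradeoff}
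Let $1\le t\le k$ be integers.
\begin{enumerate}
\item[\textup{(a)}] For every non-negative submodular $f$, a deterministic algorithm with $O(nk(m+1)^t)$ queries finds $P$ with $|P|\le4k(m+1)^t$ and $\alpha(P)\ge\frac1{25}\sqrt{t/k}$.
\item[\textup{(b)}] For every $m\ge k^3$ there is a monotone submodular instance in which every $P$ with $|P|\le m^t$ has $\alpha(P)\le14\sqrt{t/k}$.
\end{enumerate}
Hence, for $k\ge4$, $m\ge k^3$ and $2\le t\le k$, the optimal worst-case containment factor at size $m^t$ is $\Theta(\sqrt{t/k})$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:tradeoff})]
\emph{Algorithm.}
For each budget vector of total at most $t$, store about $\sqrt{k/t}$ successive greedy solutions.
Any request is a sum of about $k/t$ such vectors.
The stored solutions for these vectors form about $\sqrt{k/t}$ feasible sets, and greedy domination bounds what the optimum can add to them.
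A second, disjoint pass handles non-monotonicity.

\emph{Lower bound.}
Each word of a random code activates $k$ groups and has one special element in each.
Every group carries a measure space of mass $R$, and its elements are independent events of mass $1$.
For each codeword, we cap the total value of everything in its active groups \emph{outside} its special events at $2k/R$.
Beyond that cap, a special element contributes $1$ and any other element contributes $1/R$.
The truncation method of Balcan and Harvey~\cite{BH18} imposes all these caps in one submodular function.
A core with fewer elements than there are codewords misses all special elements of some codeword.
\end{proof}

\begin{corollary}[Constant Containment Needs Exponential Size]
\label{cor:exp}
For every $\alpha\in(0,1]$ and all large $m$, there is a monotone instance with $k\le m$ in which $\alpha(P)\ge\alpha$ forces $|P|\ge2^{\Omega(\alpha^5m)}$.
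This holds even if only budgets in $\{0,1\}^m$ must be served.
\end{corollary}

\noindent For such budgets, storing one optimum per vector takes at most $m2^m$ elements, so the exponential order is right.

\begin{remark}[Comparison with random deletion]
The construction gives $\alpha(P)\le|P|/n+3/R$ for every $P$, where $R$ can be arbitrarily large (Lemma~\ref{lem:code}).
Keeping each element independently with probability $\rho$ already preserves a $\rho$ fraction of each optimum in expectation.
\end{remark}

\paragraph{Are coverage functions easier?}
The Balcan--Harvey method does not produce coverage functions.
A different construction rules out constant containment for them too.
Set $\theta=\sqrt{80/81}$.

\begin{theorem}[Coverage Has No Small Core]
\label{thm:coverage}
For all integers $V,T\ge1$ there is a coverage instance with $m=(2V)^T$ groups, $k=V^T$ and a universe of size $m^2$, in which every $P$ with $|P|<e^{VT/18}$ has $\alpha(P)\le\theta^T$.
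In particular, for every $t\ge1$ and infinitely many $m$, all cores of size $m^t$ have containment at most $m^{-\Omega(1/\log 2t)}$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:coverage})]
Groups are literals on $V$ Boolean variables, and universe points are pairs of literals.
A truth assignment activates its true literals, and its special sets partition the pairs that contain a true literal.
Sets designed for a distant assignment overlap on the pairs with two true literals, which costs a factor $\theta$.
A Cauchy--Schwarz certificate for this loss is multiplicative under products.
\end{proof}

\paragraph{What do $m$ budgets cost?}
Theorem~\ref{thm:tradeoff} is tight when there are many groups.
When $k$ is large compared with $m$, a better guarantee is available.

\begin{theorem}[The Exponent in the Number of Groups]
\label{thm:query}
Consider monotone submodular objectives.
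\begin{enumerate}
\item[\textup{(a)}] A deterministic algorithm with $n\cdot\mathrm{poly}(m,k)$ queries finds $P$ with $|P|\le\mathrm{poly}(m,k)$ and $\alpha(P)=\Omega\bigl((m\log 2k)^{-1/3}\bigr)$.
\item[\textup{(b)}] For every integer $t\ge1$ and all large $m$ there is $k\le m$ with the following property. Every randomized algorithm that makes at most $n^t$ queries and keeps at most $m^t$ elements has $\E\,\alpha(P)=O\bigl((t^2\log m/m)^{1/3}\bigr)$ on some instance.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:query})]
Suppose the optimum is spread evenly over $j$ groups.
The algorithm of Theorem~\ref{thm:tradeoff}, applied to whole groups, loses $O(\sqrt j)$.
A second procedure packs groups into layers within which values add up.
About $m/j$ layers hold half of the relevant groups, so the best layer loses about $m/j$.
The smaller loss is at most about $m^{1/3}$.
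The lower bound plants a single cap that queries cannot detect.
\end{proof}

\section{Pruning under Matroid Intersections}
\label{sec:matching}

\paragraph{Does knowing the constraint help?}
Now there is one constraint, known to the pruner.
The ground set is the edge set of a $d$-partite $d$-uniform hypergraph, and the feasible sets are the matchings with at most $k$ edges.
Matchings are the common independent sets of $d$ partition matroids.
Let $\OPT(P)$ be the best value of a feasible subset of $P$.

Hardness of optimization says nothing here by itself.
For additive objectives one can repeatedly delete the lightest edge of a sunflower with $dk+1$ petals.
This leaves $O_d(k^d)$ edges and preserves the optimum (see~\cite{DM12} for such kernels), although approximation beyond $O(1/d)$ is hard.
For coverage objectives this advantage disappears.

\begin{theorem}[Pruning Hardness for $d$-Dimensional Matchings]
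\label{thm:matching}
There is an absolute constant $C$ such that the following holds for all fixed $d,t\in\mathbb N$.
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given the hypergraph, $k$, and an explicit coverage function, always outputs $P$ with
\[
 |P|\le k^t\qquad\text{and}\qquad \E\,\OPT(P)\ \ge\ \frac Cd\cdot\OPT(N).
\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:matching})]
We use the instance of Theorem~\ref{thm:coverage} and let the constraint select the active groups.
The selected truth assignment is a random linear hash of the unique solution of a formula.
Each group becomes a label-cover instance, satisfiable exactly when the group is active.
A matching gadget ensures that all inactive groups together contribute only an $O(1/d)$ fraction of the optimum.
A good core must therefore contain a set designed for an assignment close to the hash value.
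This predicts the hash better than chance, and the Goldreich--Levin algorithm recovers the solution.
\end{proof}

\begin{remark}[Tightness]
For every monotone submodular objective and every intersection of $d$ matroids, greedy gives containment $1/(d+1)$ with $k$ elements~\cite{FNW78}.
Its prefixes serve all sizes $k'\le k$.
The threshold is therefore $\Theta(1/d)$.
The same conclusion holds for $d$-set packing, $d$-matchoids and $d$-systems, which include $d$-dimensional matchings and have the same greedy guarantee~\cite{FNW78,CCPV11}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Small cores with constant containment exist for one budget, but not for many budgets at once.
For intersections of many matroids they exist but cannot be found efficiently unless $\mathrm{NP}=\mathrm{RP}$.
Several questions remain.
With unlimited computation and polynomial cores, the exponent of $m$ lies between $1/5$ (Lemma~\ref{lem:code}) and $1/3$ (Theorem~\ref{thm:query}).
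We do not know the exact trade-off for coverage under group budgets.
The constant in Theorem~\ref{thm:matching} is large, so small $d$ remains open.
That theorem also concerns outputs that are subsets of the ground set, and does not address arbitrary lossy kernels.

\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{Strategy representability.}
The closest result to Theorem~\ref{thm:tradeoff} is due to Fujii~\cite{Fujii25}.
In a Bayesian game with $k$ players, correlated types and monotone submodular welfare, fixing one action per type achieves a $\Theta(1/\sqrt k)$ fraction of the expected optimum in the worst case.
In our language, this is an average-case guarantee for cores with one element per group.
We bound all cores, of any given size, and our algorithm serves every budget vector.

\paragraph{Composable core-sets.}
The factor $1/\sqrt k$ also appears for distributed greedy on arbitrary partitions~\cite{MKSK16,BENW15}, and our algorithm uses a similar balancing argument.
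Indyk et al.~\cite{IMMM14} prove a nearly matching impossibility for composable core-sets.
The idea of making everything outside the wanted set redundant occurs there.
Their bound relies on each part being summarized without seeing the others, whereas our pruner sees the whole function.

\paragraph{Hardness constructions.}
Balcan and Harvey~\cite{BH18} use expanders and truncation to give many sets low rank in one matroid.
Lemma~\ref{lem:code} applies their method to complements of independent events.
The single hidden cap in Theorem~\ref{thm:query}(b) follows~\cite{GHIM09,SF11}.
The reduction from constraint satisfaction to matching, through subsampling and intersecting lines, follows Lee, Svensson and Thiery~\cite{LST25}, who build on~\cite{HSS06}.
Recovering an NP witness from weak information about its encoding goes back to~\cite{GL89,KS99}.

\paragraph{Parameterized algorithms.}
Pruning to $\mathrm{poly}(k)$ elements is closely related to lossy kernelization~\cite{LPRS17}.
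Huang and Ward~\cite{HW23} give exact fixed-parameter algorithms for coverage over matchoids, with the number of covered points as a parameter.
Inamdar~\cite{Inamdar26} obtains $1-1/e-\varepsilon$ for matroid intersections in time $n\cdot g(d,k,\varepsilon)$.
Theorem~\ref{thm:matching} shows that, for large $d$, polynomial-time pruning to $\mathrm{poly}(k)$ elements followed by exhaustive search cannot reproduce this ratio unless $\mathrm{NP}=\mathrm{RP}$.

\section{Full Proof of Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:exp}}
\label{app:tradeoff}

\paragraph{Proof overview.}
Lemma~\ref{lem:pass} analyzes one pass of the algorithm.
Two disjoint passes, a standard device for non-monotone objectives~\cite{GRST10,Kuhnle26}, give part~(a).
Lemma~\ref{lem:code} builds the hard instance, and two choices of its parameters give part~(b) and the corollary.

\subsection{The algorithm}

Fix an integer $K\ge1$, and let $R=\lceil\sqrt K\rceil$.
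Given $X\subseteq N$ and a budget vector $u$, define the disjoint sets
\[
 E_{u,r}=\Greedy\bigl(u,\ E_{u,1}\cup\dots\cup E_{u,r-1},\ X\bigr)\quad(r\in[R]),
 \qquad\text{and}\qquad Q_u=\bigcup_{r}E_{u,r}.
\]

\begin{lemma}
\label{lem:pass}
Let $u_1,\dots,u_K$ be budget vectors, possibly zero or repeated, with $\sum_ju_j\le b$.
Suppose $Q:=\bigcup_jQ_{u_j}\subseteq P$.
If $O_1,\dots,O_K\subseteq X$ are disjoint and $O_j$ is $u_j$-feasible, then
\[
 f\Bigl(Q\cup\bigcup_jO_j\Bigr)\le8\sqrt K\cdot\OPT_b(P).
\]
\end{lemma}

\begin{proof}
Write $\ALG=\OPT_b(P)$, $E_{j,r}=E_{u_j,r}$ and $Q_j=Q_{u_j}$.

\step{Step 1 (Domination).}
For each $r$ the set $\bigcup_jE_{j,r}$ is $b$-feasible, so $f(Q)\le R\cdot\ALG$.
By Fact~\ref{fact:greedy}, $f(O_j\mid Q)\le f(E_{j,r}\mid E_{j,1}\cup\dots\cup E_{j,r-1})$ for every $r$.
Averaging over $r$ gives $f(O_j\mid Q)\le f(Q_j)/R$. Thus
\begin{equation}
\label{eq:pass}
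 f\Bigl(Q\cup\bigcup_jO_j\Bigr)\le R\cdot\ALG+\frac1R\sum_jf(Q_j).
\end{equation}

\step{Step 2 (Sampling).}
Independently for each $j$, choose each index $r\in[R]$ with probability $1/(2K)$, and no index with the remaining probability.
Let $D_j$ be the chosen set $E_{j,r}$, or $\emptyset$ if there is none.
Then $S_j=D_1\cup\dots\cup D_j$ is a $b$-feasible subset of $P$, and it contains each element with probability at most $1/2$.
By submodularity and Fact~\ref{fact:bfns},
\[
 \E f(S_j)-\E f(S_{j-1})
 =\frac1{2K}\sum_r\E f(E_{j,r}\mid S_{j-1})
 \ge\frac{\E f(Q_j\mid S_{j-1})}{2K}
 \ge\frac{f(Q_j)/2-\ALG}{2K}.
\]
The left sides sum to at most $\ALG$, so $\sum_jf(Q_j)\le6K\cdot\ALG$.
Substitute in~\eqref{eq:pass} and use $R+6K/R\le8\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
Take $K=\lceil k/t\rceil\le2k/t$.
Let $P_1$ be the union of the sets $Q_u$ over all $|u|\le t$, computed with $X=N$.
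Define $P_2$ in the same way with $X=N\setminus P_1$, and output $P=P_1\cup P_2$.
There are at most $(m+1)^t$ vectors $u$, and $|Q_u|\le Rt\le2k$.
This gives the size and query bounds.

Let $O$ be optimal for $b$, and let $O'=O\setminus P$.
Write $b=u_1+\dots+u_K$ with $|u_j|\le t$, and split $O'$ into $u_j$-feasible parts.
Applying Lemma~\ref{lem:pass} to each pass gives disjoint sets $Q^1\subseteq P_1$ and $Q^2\subseteq P_2$ with $f(O'\cup Q^i)\le8\sqrt K\,\OPT_b(P)$.
By submodularity and non-negativity,
\[
 f(O)\le f(O\cap P)+f(O')\le f(O\cap P)+f(O'\cup Q^1)+f(O'\cup Q^2)\le17\sqrt K\,\OPT_b(P).
\]
Finally, $17\sqrt K\le25\sqrt{k/t}$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}
\label{lem:code}
Let $a\ge1$, $R\ge2$, $q$ and $L\ge1$ be integers with $2L\le(q/6R^3)^{a/2}$, and let $k=aR^2$.
There is a monotone submodular instance with $kq$ groups and $n=kL$ elements in which every $P$ satisfies
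\[
 \alpha(P)\le\frac3R+\frac{\lfloor|P|/L\rfloor}{k}.
\]
The bound is witnessed by a budget vector with entries in $\{0,1\}$.
\end{lemma}

\begin{proof}
\step{Step 1 (The code).}
For words $c^1,\dots,c^L\in[q]^k$ and $J\subseteq[L]$, count collisions by
\[
 \Delta(J)=\sum_{x\in[k]}\bigl(|J|-|\{c^j_x:j\in J\}|\bigr).
\]
We claim that the words can be chosen so that
\begin{equation}
\label{eq:collisions}
 \Delta(J)\le a(|J|-1)\qquad\text{whenever }1\le|J|\le2R.
\end{equation}
Choose them uniformly and independently. Fix $J$ of size $i+1$, where $1\le i<2R$, and reveal its words one symbol at a time.
Each of the $ki$ symbols after the first word causes a collision with conditional probability at most $2R/q$. Hence
\[
 \Pr[\Delta(J)\ge ai]\le\binom{ki}{ai}\Bigl(\frac{2R}q\Bigr)^{ai}\le\Bigl(\frac{2eR^3}{q}\Bigr)^{ai}\le(2L)^{-2i}.
\]
There are at most $L^{2i}$ such sets $J$, and $\sum_{i\ge1}4^{-i}<1$. This proves the claim.

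\step{Step 2 (The function).}
The groups are the pairs $g=(x,\sigma)\in[k]\times[q]$.
The ground set is $[k]\times[L]$, and element $(x,j)$ lies in group $(x,c^j_x)$.
Give each group its own copy $\Omega_g$ of $[R]^L$, with the uniform measure of total mass $R$.
Let $\lambda$ be the resulting measure on the disjoint union. Put
\[
 E_{x,j}=\{\omega\in\Omega_{(x,c^j_x)}:\omega_j=1\},\qquad
 A_j=\bigcup_{x\in[k]}\bigl(\Omega_{(x,c^j_x)}\setminus E_{x,j}\bigr).
\]
Each $E_{x,j}$ has measure $1$, and the events of two distinct elements of one group overlap in measure $1/R$.
Write $U(S)=\bigcup_{(x,j)\in S}E_{x,j}$ and $A(J)=\bigcup_{j\in J}A_j$. Define
\[
 h(S,J)=\lambda\bigl(U(S)\cup A(J)\bigr)-|J|\bigl(k(R-1)-2aR\bigr),\qquad
 f(S)=\min\Bigl\{k,\ \min_{|J|\le R}h(S,J)\Bigr\}.
\]
The set $A(J)$ has measure at least $R-1$ in each of $k|J|-\Delta(J)$ groups. So~\eqref{eq:collisions} gives
\begin{equation}
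\label{eq:large}
 h(S,J)\ge h(\emptyset,J)\ge2aR|J|-(R-1)\Delta(J)\ge aR|J|\qquad\text{for }|J|\le2R.
\end{equation}
In particular $f$ is non-negative. It is clearly monotone.

\step{Step 3 (Submodularity).}
Take two sets $S,S'$.
If either has value $k$, the inequality $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ follows from monotonicity.
Otherwise $f(S)=h(S,J)$ and $f(S')=h(S',J')$ with $|J|,|J'|\le R$.
On the ground set $N\sqcup[L]$, the function $h$ is a weighted coverage function minus a modular function. Therefore
\[
 f(S)+f(S')\ge h(S\cup S',J\cup J')+h(S\cap S',J\cap J').
\]
The last term is at least $f(S\cap S')$.
If $|J\cup J'|\le R$, the first term is at least $f(S\cup S')$ by definition.
Otherwise it is at least $aR^2=k\ge f(S\cup S')$ by~\eqref{eq:large}.

\step{Step 4 (Special sets have full value).}
Let $O_j=[k]\times\{j\}$ and $|J|\le R$.
The event $E_{x,j}$ is disjoint from $A(J)$ unless $c^{j'}_x=c^j_x$ for some $j'\in J\setminus\{j\}$.
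This happens for at most $\Delta(J\cup\{j\})\le a|J|$ positions $x$. Hence
\[
 h(O_j,J)\ge h(\emptyset,J)+k-a|J|\ge k,
\]
and $f(O_j)=k$.

\step{Step 5 (Other elements cannot replace them).}
Let $b^j$ give budget $1$ to the $k$ groups $(x,c^j_x)$, and $0$ to all others.
The set $O_j$ is $b^j$-feasible.
Every $b^j$-feasible $S$ satisfies
\[
 f(S)\le h(S,\{j\})=2aR+\lambda\bigl(U(S)\setminus A_j\bigr)\le\frac{2k}R+|S\cap O_j|+\frac kR .
\]
The sets $O_j$ are disjoint, so some $j$ has $|P\cap O_j|\le\lfloor|P|/L\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b) and of the final assertion]
Set $a=12t$ and $R=\lfloor\sqrt{k/a}\rfloor$.
If $R\le3$, then $k<192t$ and $14\sqrt{t/k}>1$, so assume $R\ge4$.
Let $q=\lfloor m/k\rfloor\ge m^{2/3}/2$.
Since $6R^3\le6(k/12)^{3/2}\le m^{1/2}/4$, we have $(q/6R^3)^{a/2}\ge64^tm^t$.
So Lemma~\ref{lem:code} applies with $L=m^t+1$.
It uses total budget $aR^2\le k$ and at most $m$ groups.
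Every $P$ with $|P|\le m^t$ has $\alpha(P)\le3/R\le\frac{15}4\sqrt{12t/k}\le14\sqrt{t/k}$.

For the final assertion, use part~(a) with $t-1$ in place of $t$.
Its output has size at most $4k(m+1)^{t-1}\le4ek\,m^{t-1}\le m^t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Apply Lemma~\ref{lem:code} with $R=\lfloor3/\alpha\rfloor+1$, $q=24R^3$, $a=\lfloor m/(24R^5)\rfloor$ and $L=2^{a-1}$.
If $|P|<L$, then $\alpha(P)\le3/R<\alpha$.
\end{proof}

\section{Full Proof of Theorem~\ref{thm:coverage}}
\label{app:coverage}

\paragraph{Proof overview.}
We define a set system on pairs of literals and take its $T$-fold product.
Lemma~\ref{lem:tensor} records its two properties in the form needed again in Appendix~\ref{app:matching}.

\medskip
Let $\Lambda=[V]\times\{0,1\}$.
Under $w\in\{0,1\}^V$, the literal $(x,\sigma)\in\Lambda$ is \emph{true} if $w_x=\sigma$, and \emph{false} otherwise. Define
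\[
 E_0(x,w)=\bigl(\{(x,w_x)\}\times\Lambda\bigr)\ \cup\ \bigl(\{\text{literals false under }w\}\times\{(x,w_x)\}\bigr)\ \subseteq\ \Lambda^2 .
\]
For a \emph{position} $x\in X:=[V]^T$ and a string $w=(w^1,\dots,w^T)\in\{0,1\}^{VT}$, let
\[
 c(x,w)=(w^1_{x_1},\dots,w^T_{x_T})\in\{0,1\}^T,\qquad
 E(x,w)=\prod_{j=1}^TE_0(x_j,w^j)\subseteq(\Lambda^2)^T .
\]
We call $c(x,w)$ the \emph{color} of $w$ at $x$.
Two strings are \emph{far} if their Hamming distance is at least $VT/3$, and \emph{close} otherwise.

\begin{lemma}
\label{lem:tensor}
Fix $w\in\{0,1\}^{VT}$.
\begin{enumerate}
\item[\textup{(i)}] The sets $E(x,w)$, $x\in X$, are pairwise disjoint and have size $(3V)^T$.
\item[\textup{(ii)}] Let $X'\subseteq X$. For each $x\in X'$, let $w(x)$ be far from $w$ and satisfy $c(x,w(x))=c(x,w)$. Then
$\bigl|\bigcup_{x\in X'}E(x,w(x))\bigr|\le\theta^T|X|(3V)^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
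\step{Step 1 (One coordinate).}
For $w\in\{0,1\}^V$, the $V$ sets $E_0(x,w)$ have size $3V$ and partition the pairs that contain a true literal.
Taking products gives~(i).

Give a pair the weight $\psi_w=0$, $1$ or $4/3$ according to whether zero, one or two of its entries are true under $w$.
The total weight is $2V^2+\frac43V^2=\frac{10}3V^2$.
Suppose that $w'_x=w_x$ and that $w'$ differs from $w$ in $\delta V$ places.
Every pair in $E_0(x,w')$ has an entry that is true under $w$, and exactly $(1+\delta)V$ of them have two. Thus
\[
 \sum_{\omega\in E_0(x,w')}\frac1{\psi_w(\omega)}=\tfrac34(1+\delta)V+(2-\delta)V=\frac{11-\delta}4\,V .
\]

\step{Step 2 (The product).}
Let $\psi(\omega)=\prod_j\psi_{w^j}(\omega_j)$, whose total weight is $(10V^2/3)^T$.
For $x\in X'$, the relative distances $\delta_1,\dots,\delta_T$ between the blocks of $w(x)$ and those of $w$ have average at least $1/3$.
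By the AM--GM inequality,
\[
 \sum_{\omega\in E(x,w(x))}\frac1{\psi(\omega)}=\prod_j\frac{(11-\delta_j)V}4\le\Bigl(\frac{8V}3\Bigr)^T .
\]
Let $U$ be the union in~(ii). The weight $\psi$ is positive on $U$, and Cauchy--Schwarz gives
\[
 |U|^2\le\sum_{\omega\in U}\psi(\omega)\sum_{\omega\in U}\frac1{\psi(\omega)}
 \le\Bigl(\frac{10V^2}3\Bigr)^T\Bigl(\frac{8V^2}3\Bigr)^T=\theta^{2T}(3V^2)^{2T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
The groups are the pairs in $X\times\{0,1\}^T$.
For each $x\in X$ and $w\in\{0,1\}^{VT}$ there is an element $(x,w)$, which lies in group $(x,c(x,w))$ and covers $E(x,w)$.
Suppose $|P|<e^{VT/18}$.
By Fact~\ref{fact:tail}(ii) and a union bound, some $w$ is far from every string occurring in $P$.
Give budget $1$ to the groups $(x,c(x,w))$, and $0$ to the rest.
By Lemma~\ref{lem:tensor}, the optimum is $|X|(3V)^T$ and $P$ retains at most a $\theta^T$ fraction of it.

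For the last statement, choose $V=O(t\log2t)$ with $V>18t\ln(2V)$.
Then $m^t<e^{VT/18}$ for every $T$, and $\theta^T=m^{-\ln(1/\theta)/\ln(2V)}$.
\end{proof}

\section{Full Proof of Theorem~\ref{thm:query}}
\label{app:query}

\paragraph{Proof overview.}
The algorithm combines Lemma~\ref{lem:pass}, for the groups that contribute most, with a layering procedure for the others.
The lower bound reuses the measure spaces of Lemma~\ref{lem:code} with one random codeword.

\begin{proof}[Proof of Theorem~\ref{thm:query}(a)]
By subtracting $f(\emptyset)$, we may assume $f(\emptyset)=0$.
A \emph{type} is a budget vector with a single non-zero entry, which is a power of two and at most $k$.
There are $M=m(1+\lfloor\log_2k\rfloor)$ types.

\step{Step 1 (Construction).}
Put $Q_u$ into $P$ for every type $u$, computed with $K=\lceil M^{2/3}\rceil$ and $X=N$.

Let $Z=16M$, and let $a_i$ be the largest singleton value in $N_i$ (zero if $N_i$ is empty).
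A \emph{threshold} is an integer power of two that lies in $[a_i/Z,\,ka_i]$ for some $a_i>0$.
For each threshold $v$, start with all types unassigned, and build layers until a layer receives no type.
To build a layer, set $S_1=\dots=S_Z=\emptyset$ and process each unassigned type $u$ once:
\begin{enumerate}
\item Compute $E_z=\Greedy(u,S_z,N)$ and $g_z=f(E_z\mid S_z)$ for all $z\in[Z]$.
\item If $\max_zg_z>Zv$ or $\sum_zg_z<Zv$, skip $u$.
\item Otherwise take the least $z_0$ with $\sum_{z\le z_0}g_z\ge Zv$. For each $z\le z_0$, add $E_z$ to $S_z$ and to $P$. Assign $u$ to this layer.
\end{enumerate}
Each assigned type raises $\frac1Z\sum_zf(S_z)$ by an amount between $v$ and $2v$.
There are $O(m\log(2Mk))$ thresholds, each with at most $M+1$ layers.
A type contributes at most $Zk$ elements per threshold.
The size and query bounds follow.

\step{Step 2 (Weights).}
Round the positive entries of the request $b$ down to powers of two.
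By subadditivity, this loses at most a factor $2$.
Now $b$ is the sum of a set $I$ of types on distinct groups.
Let $O=\bigsqcup_{u\in I}O_u$ be optimal for $b$, assume $f(O)>0$, and put $\ALG=\OPT_b(P)$.
Add the parts $O_u$ in a fixed order, and let $w_u$ be the gain of $O_u$.
Then $\sum_uw_u=f(O)$, and $f(\bigcup_{u\in J}O_u)\ge\sum_{u\in J}w_u$ for all $J\subseteq I$.
Sort the weights as $w_1\ge w_2\ge\cdots$.
Lemma~\ref{lem:pass} and monotonicity give
\begin{equation}
\label{eq:head}
 \sum_{j\le K}w_j\le8\sqrt K\cdot\ALG .
\end{equation}

\step{Step 3 (Layers are large).}
Fix $j$ with $w_j\ge f(O)/(2M)$, and let $v$ be the power of two in $(w_j/8,\,w_j/4]$.
Then $f(O)<Zv$.
If $a$ is the largest $a_i$ with $b_i>0$, then $a\le f(O)\le ka$, so $v$ is a threshold.
For $u\in I$ we always have $g_z\le f(E_z)\le f(O)<Zv$.
So such a type is skipped only when $\sum_zg_z<Zv$.

Let $J$ consist of the $j$ heaviest types.
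Consider a layer with $h$ types, after which $J'\subseteq J$ is still unassigned.
When $u\in J'$ was processed, monotonicity and Fact~\ref{fact:greedy} gave $f(O_u\mid S_z)\le2g_z$.
These marginals can only decrease afterwards.
For the final sets $S_z$ of the layer, therefore,
\[
 4v|J'|\le f\Bigl(\bigcup_{u\in J'}O_u\Bigr)
 \le\frac1Z\sum_z\Bigl(f(S_z)+\sum_{u\in J'}f(O_u\mid S_z)\Bigr)\le2vh+2v|J'| .
\]
Thus $h\ge|J'|$.

\step{Step 4 (Combining).}
At most $2M/j$ layers can end with $|J'|\ge j/2$, and none of them is empty.
So at least $j/2$ types of $J$ lie in at most $2M/j+1\le3M/j$ layers.
One layer then contains at least $j^2/(6M)$ types of $J$.
In each $S_z$ of that layer, keep only the sets added by those types.
The resulting sets are $b$-feasible, and by submodularity their average value is at least $vj^2/(6M)$.
Hence $w_j\le48M\cdot\ALG/j^2$.

The weights below $f(O)/(2M)$ sum to at most $f(O)/2$. With~\eqref{eq:head}, we obtain
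\[
 \frac{f(O)}2\le\Bigl(8\sqrt K+\sum_{j>K}\frac{48M}{j^2}\Bigr)\ALG\le\Bigl(8\sqrt K+\frac{48M}K\Bigr)\ALG=O(M^{1/3})\,\ALG .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}(b)]
Set
\[
 s=\lceil(t^2+t+1)\log_2m\rceil,\qquad R=\lfloor(m/6s)^{1/3}\rfloor,\qquad k=sR^2,\qquad q=6R.
\]
Use $kq\le m$ groups $(x,\sigma)\in[k]\times[q]$, each with $L=m^t$ elements.
As in Lemma~\ref{lem:code}, group $g$ has a space $\Omega_g=[R]^L$ of mass $R$, its $j$th element is the event $\{\omega_j=1\}$, and $U(S)$ is the union of the events in $S$.

\step{Step 1 (The planted instance).}
Choose $c\in[q]^k$ uniformly, and call the groups $(x,c_x)$ active.
Let $O$ contain one uniform element of each active group.
Let $A$ be the union of the active spaces minus $U(O)$. Define
\[
 f_0(S)=\min\{k,\lambda(U(S))\},\qquad
 f(S)=\min\bigl\{k,\ \lambda(U(S)\setminus A)+\min\{\lambda(U(S)\cap A),\,k/R\}\bigr\}.
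\]
Sums and truncations preserve monotone submodularity, so both functions are monotone and submodular.
Let $b$ be the indicator vector of the active groups.
Then $f(O)=k$, and $f(S)\le2k/R+|S\cap O|$ for every $b$-feasible $S$.

\step{Step 2 (Indistinguishability).}
Fix $S\ne\emptyset$, and let $v_g=\lambda(U(S)\cap\Omega_g)\,f_0(S)/\lambda(U(S))$.
These numbers lie in $[0,R]$ and sum to $f_0(S)\le k$.
If $f(S)\ne f_0(S)$, then
\[
 \frac kR+\sum_{g\text{ inactive}}v_g\le\frac kR+\lambda(U(S)\setminus A)<f_0(S),
\]
and so $Y:=\frac1R\sum_xv_{(x,c_x)}>s$.
The variable $Y$ is a sum of independent $[0,1]$-valued terms, with mean at most $k/(qR)=s/6$.
By Fact~\ref{fact:tail}(i), $\Pr[f(S)\ne f_0(S)]\le2^{-s}$.

\step{Step 3 (Containment).}
Fix the coins of the algorithm, and let $P_0$ be its output on $f_0$.
Since $n\le m^{t+1}$, it has the same output on $f$ except with probability $n^t2^{-s}\le1/m\le1/R$.
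Also $\E|P_0\cap O|=|P_0|/(qL)\le1\le k/R$.
Therefore $\E\,\OPT_b(P)\le4k/R$.
Averaging over the coins and then fixing $(c,O)$ gives an instance with $\E\,\alpha(P)\le4/R$.
\end{proof}

\section{Full Proof of Theorem~\ref{thm:matching}}
\label{app:matching}

\paragraph{Proof overview.}
Steps 1--3 build a pruning instance from a formula and a random matrix $H$.
Step 4 shows that a good core contains a string close to $Hy$, where $y$ is the satisfying assignment.
Step 5 recovers $y$.
We import three results.

A \emph{label-cover instance} is a biregular bipartite multigraph with an alphabet $\Sigma$ and a set of allowed label pairs on each edge.
Its value is the largest fraction of edges satisfied by a labeling of the vertices.

\begin{fact}[PCP theorem and parallel repetition~\cite{ALMSS98,Raz98}]
\label{fact:pcp}
There is an absolute integer $c_0$ such that, for every fixed integer $s\ge2$, a polynomial-time reduction maps Boolean circuits to label-cover instances over an alphabet of size at most $s^{c_0}$.
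Satisfiable circuits give value $1$, and unsatisfiable circuits give value at most $1/s$.
\end{fact}

\begin{fact}[Valiant--Vazirani~\cite{VV86}]
\label{fact:vv}
If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula with inverse-polynomial probability, then $\mathrm{NP}=\mathrm{RP}$.
\end{fact}

\begin{fact}[Goldreich--Levin~\cite{GL89}]
\label{fact:gl}
Let $y\in\F_2^\nu$. Suppose a randomized procedure, on a uniform input $r\in\F_2^\nu$, outputs $\langle r,y\rangle$ with probability at least $1/2+\varepsilon$.
Then $y$ can be found with probability $1/\mathrm{poly}(\nu,1/\varepsilon)$, using $\mathrm{poly}(\nu,1/\varepsilon)$ time and calls to the procedure.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Define the absolute constants
\[
 D=113+115c_0,\qquad B=2D+1,\qquad C=32D(16B+1).
\]
The statement is trivial for $d<C$.
For $d\ge C$, Bertrand's postulate gives a prime $\ell$ with $d/(8D)\le\ell\le(d-2)/(2D)$. Put
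\[
 T=\Bigl\lceil\frac{\ln\ell}{\ln(1/\theta)}\Bigr\rceil,\qquad s=2^T\ell^2,\qquad \beta=\frac{2(16B+1)}\ell .
\]
Then $\theta^T\le1/\ell$, $2^T\le\ell^{113}$ and $2\beta\le C/d$.
Let $\Sigma$ be the alphabet of Fact~\ref{fact:pcp} for this $s$.
The set $\Gamma=\{0,1\}^T\times\Sigma$ has size at most $\ell^D$, so we may fix an injection $\Gamma\to\F_\ell^D$.
Assume that a pruning algorithm as in the theorem exists.

\step{Step 1 (Hashing the witness).}
Let $\varphi$ be a formula of size $\nu$ with a unique satisfying assignment $y$.
We may take $\nu$ larger than any constant depending on $d$ and $t$.
Let $V=\lceil C_1\ln\nu\rceil$, with $C_1$ fixed below, and use the notation of Appendix~\ref{app:coverage}.
Choose a uniform binary matrix $H$ with $VT$ rows and one column per variable of $\varphi$, and write $w=Hy$.
The construction uses $\varphi$ and $H$, but not $y$ or $w$.

For each position $x\in X$ and color $\sigma\in\{0,1\}^T$, form the circuit
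\[
 y'\ \longmapsto\ \varphi(y')\wedge[\,c(x,Hy')=\sigma\,].
\]
It is satisfiable exactly when $\sigma=c(x,w)$.
We call this color \emph{active} at $x$, and the others \emph{inactive}.
The circuit reads only $T$ rows of $H$, so its size is $O(T\nu)$.
Fact~\ref{fact:pcp} turns it into an instance $\Psi_{x,\sigma}$ with at most $\nu^{c_1}$ vertices, where the integer $c_1\ge1$ depends only on $d$. Set
\[
 C_1=18\bigl(t(c_1+1)+1\bigr),\qquad n_0=16(\nu^{c_1}+|X|),\qquad M=\ell n_0/16,\qquad k=M|X| .
\]
Since $|X|=V^T$ is polylogarithmic in $\nu$, we have $k\le\nu^{c_1+1}$. Hence
\begin{equation}
\label{eq:V}
 e^{VT/18}\ge\nu k^t,\qquad\text{while}\qquad L:=2^{VT}\le\mathrm{poly}(\nu).
\end{equation}

\step{Step 2 (Sampling sparse constraints).}
Each position $x$ receives its own $n_0$ left variables and $n_0$ right variables.
All colors at $x$ share these variables.

Fix $(x,\sigma)$.
If $\Psi_{x,\sigma}$ has $n'$ left vertices, assign them disjoint clouds of $\lfloor n_0/n'\rfloor$ left variables each.
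Do the same on the right.
Draw $M$ independent \emph{samples}, indexed by $z\in[M]$.
A sample consists of a uniform edge of $\Psi_{x,\sigma}$ and a uniform variable from the cloud of each endpoint.
By biregularity, a sample contains any given variable with probability at most $2/n_0$.

The \emph{rank} of a sample at one of its variables is the number of earlier samples for $(x,\sigma)$ containing that variable.
The sample \emph{survives} if both of its ranks are below $\ell$.
Each rank has mean at most $2M/n_0=\ell/8$, so a sample fails to survive with probability at most $1/4$.
By Markov's inequality, the following event has probability at least $1/2$:
\begin{quote}
$\mathcal G_1$: at least $k/2$ of the $k$ samples with active colors survive.
\end{quote}

Consider a labeling of the $2n_0$ variables at $x$ by elements of $\Gamma$.
It \emph{satisfies} a sample of color $\sigma$ if the two variables have labels $(\sigma,a)$ and $(\sigma,a')$, with $(a,a')$ allowed on the sampled edge.
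Define the event
\begin{quote}
$\mathcal G_2$: at every position, every labeling satisfies at most $Bn_0$ samples with inactive colors.
\end{quote}
Fix a labeling and an inactive color $\sigma$.
Give each vertex of $\Psi_{x,\sigma}$ the $\Sigma$-label of an independent uniform variable from its cloud.
The probability that a sample is satisfied is at most the expected value of this random labeling, which is at most $1/s$.
So the number of satisfied inactive samples at $x$ has mean at most $2^TM/s=n_0/(16\ell)$.
By Fact~\ref{fact:tail}(i), it reaches $Bn_0$ with probability at most $\ell^{-Bn_0}$.
There are at most $\ell^{2Dn_0}$ labelings per position.
Thus $\mathcal G_2$ fails with probability at most $|X|\ell^{-n_0}\le1/4$.
For every $H$, we conclude that $\Pr[\mathcal G_1\cap\mathcal G_2]\ge1/4$.

\step{Step 3 (The hypergraph and the objective).}
Create one hyperedge for each tuple $(x,\sigma,z,(a,a'),w')$ such that
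\begin{itemize}
\item $z$ is a surviving sample for $(x,\sigma)$, and $(a,a')$ is allowed on its edge;
\item $w'\in\{0,1\}^{VT}$ satisfies $c(x,w')=\sigma$.
\end{itemize}
This hyperedge covers $\{z\}\times E(x,w')$ in the universe $[M]\times(\Lambda^2)^T$.
It proposes the labels $(\sigma,a)$ and $(\sigma,a')$ for the two variables of the sample.
Its vertices are the following.
\begin{enumerate}
\item The vertex $(x,z)$.
\item For each of its two variables $v$, the $D\ell$ vertices
\[
 (v,\,j,\,\xi,\,\mu_j\xi+i),\qquad j\in[D],\ \xi\in\F_\ell .
\]
Here $(\mu_1,\dots,\mu_D)\in\F_\ell^D$ encodes the label proposed for $v$, and $i\in\F_\ell$ is the rank of the sample at $v$.
\item A further $d-2D\ell-1\ge1$ private vertices.
\end{enumerate}
The hypergraph is $d$-uniform and $d$-partite; vertices of the second kind are assigned to parts by the side of $v$ and by $(j,\xi)$.
The whole instance is built in time $\mathrm{poly}(\nu)$.

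Lines with different slopes in $\F_\ell^2$ meet.
So two hyperedges that propose different labels for a common variable intersect.
Now take hyperedges from two different samples that propose the same label for $v$.
They have the same color, and hence different ranks at $v$.
Their lines at $v$ are parallel and distinct, so they share no vertex there.
Finally, the vertices $(x,z)$ force every matching to have at most $k$ hyperedges.

\step{Step 4 (A good core contains a close string).}
Assume $\mathcal G_1\cap\mathcal G_2$.
At each position, take a labeling that satisfies all edges of the active instance, and copy it to the clouds.
For each surviving active sample, choose the hyperedge with these labels and with $w'=w$.
The chosen hyperedges form a matching.
By Lemma~\ref{lem:tensor}(i) they cover disjoint sets, so
\[
 \OPT(N)\ge\tfrac k2\,(3V)^T .
\]

Consider instead a matching all of whose strings $w'$ are far from $w$.
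Its proposed labels are consistent, and its hyperedges come from distinct samples.
By $\mathcal G_2$, at most $Bn_0|X|=16Bk/\ell$ of them have inactive colors, and each covers $(3V)^T$ points.
For a fixed $z$, its hyperedges with active colors lie at distinct positions.
By Lemma~\ref{lem:tensor}(ii), they cover at most $|X|(3V)^T/\ell$ points.
Summing over $z$, the value of the matching is at most
\[
 \frac{(16B+1)k}{\ell}\,(3V)^T\le\beta\cdot\OPT(N).
\]

The ratio $\OPT(P)/\OPT(N)$ is at most $1$ and has expectation at least $2\beta$.
It therefore exceeds $\beta$ with probability at least $\beta$.
Altogether, with probability at least $\beta/4$, the core $P$ contains a hyperedge whose string is close to $w$.

\step{Step 5 (Recovering the witness).}
Pick a uniform hyperedge of $P$, and let $\hat w$ be uniform among the strings close to its string.
(If $P$ is empty, let $\hat w$ be arbitrary.)
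By Fact~\ref{fact:tail}(ii), there are at most $Le^{-VT/18}$ such strings. By~\eqref{eq:V},
\[
 \pi:=\Pr[\hat w=Hy]\ge\frac\beta4\cdot\frac1{k^t}\cdot\frac{e^{VT/18}}L\ge\frac{\beta\nu}{4L}\ge\frac2L .
\]

This yields a predictor for $\langle r,y\rangle$.
On input $r$, choose a uniform non-zero $\gamma\in\F_2^{VT}$ and a uniform $H$ subject to $\gamma^\top H=r^\top$.
Compute $\hat w$ as above, and output $\langle\gamma,\hat w\rangle$.
When $r$ is uniform, $H$ is uniform and independent of $\gamma$.
If $\hat w=Hy$, the output is correct.
Otherwise it is correct with probability $(L/2-1)/(L-1)$.
The success probability is therefore
\[
 \pi+(1-\pi)\frac{L/2-1}{L-1}=\frac12+\frac{\pi L-1}{2(L-1)}\ge\frac12+\frac1{2L}.
\]
Since $L\le\mathrm{poly}(\nu)$, Fact~\ref{fact:gl} recovers $y$ in randomized polynomial time with inverse-polynomial probability.
By Fact~\ref{fact:vv}, $\mathrm{NP}=\mathrm{RP}$.
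\end{proof}

\end{document}
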